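# A Euclidean-Norm Law for the Throughput of Random Direct-Route Urban Air Mobility Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput of an Urban Air Mobility (UAM) network has been characterized through its conflict-free service vectors, but that characterization does not say how much demand a large network can carry. We determine this quantity, up to polylogarithmic factors in $nL$, for $n$ vertiports placed uniformly at random in a square whose side is $L$ safety distances. Aircraft fly straight routes at one level and one speed, and may wait on the ground without limit. For every demand vector $\lambda$ chosen independently of the locations, the throughput is governed with high probability by three quantities: the largest vertiport load, the airspace load $\|\lambda\|_1/L$, and the Euclidean norm $\|\lambda\|_2$. The last one is caused by route crossings, and it can bind when no vertiport or region is congested. For example, $m$ equally loaded routes with distinct endpoints carry only about $\min\{\sqrt m,L\}$ flights per time step in total. A polynomial-time policy that does not know the demand attains the limit, up to the same factors, with a sufficiently large fleet. If each flight may hold $B$ times in the air, the limit applies with $\|\lambda\|_2/\sqrt{B+1}$ in place of $\|\lambda\|_2$, and it is attained when $L$ is at least a fixed power of $n$.

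## I. Introduction

On-demand air taxis have small energy reserves, so their conflicts should be resolved before departure. Pooladsanj, Savla, and Ioannou [1] call such policies *safe-by-construction* and ask for the largest demand they can serve. Building on the air traffic flow formulation of [3], they bound this demand by the convex hull of the network's *service vectors*, which are the takeoff rates that can be sustained together. Their VertiSync policy attains the bound with a large fleet under a symmetry condition; see also [2].

Two questions remain. The first is how large this convex hull is when many routes cross. The second is whether it can be approached without solving a large integer program in every cycle. Both are difficult because crossing routes need not take turns for long periods. Their aircraft can be interleaved at the crossing, but one takeoff time must then suit every crossing on the route.

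Earlier work does not settle how much interleaving can achieve. In wireless networks with propagation delays, the analogous region has an exact description of exponential size [4], and suitable delays permit a throughput proportional to the number of links [5], [6]. Bufferless routing has worst-case lower bounds on constructed instances [7]. Square-root laws are known for wireless networks [8] and for one-time vehicle transfers [9], where the scarce resource is space. Departure delays on random straight UAM routes have been studied by simulation [10]. To our knowledge, the order of the maximum throughput of such routes has not been determined.

We answer both questions for random vertiport locations, straight routes, one flight level, and one cruise speed. The demand is arbitrary but independent of the locations. Our contributions are the following:

1. We prove that, with high probability, no policy can serve a demand whose Euclidean norm exceeds a polylogarithmic threshold. This covers every form of interleaving, periodic or not, and every fleet size.
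2. We give a polynomial-time policy, called LaneSync, which includes rebalancing. With a large fleet, it serves every demand that meets this limit and the two elementary capacity limits with a polylogarithmic margin.
3. We show that $B$ airborne holds per flight relax the new limit by at most a factor $\sqrt{B+1}$. This is tight up to logarithms when the city is polynomially large in the number of vertiports.

Section II states the model. Section III presents the policy and the two throughput theorems. Section IV applies them to several networks, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. UAM Network Structure

The unit of length is the safety distance. The unit of time, called a *step*, is the time needed to fly that distance. The city is the square $[-L/2,L/2]^2$, where $L\ge16$ is an integer. There are $n\ge2$ vertiports, whose locations $X_v$ are independent and uniform in the city.

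Let $\mathcal P$ be a fixed set of Origin-Destination (O-D) pairs $p=(o_p,d_p)$ with $o_p\ne d_p$. The route of $p$ is the segment from $X_{o_p}$ to $X_{d_p}$, and its heading is $\theta_p\in[0,2\pi)$. The *degree* of a set $H\subseteq\mathcal P$ is the largest number of its pairs that begin or end at one vertiport. We write
$$\ell=\ln(nL).$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### B. Operational Constraints

A family of flights is *conflict-free* if it obeys the following rules.

- **Takeoff and landing:** these may occur at any real times, but two operations at one vertiport must be at least one step apart.
- **Airborne:** each aircraft follows its route at unit speed, except for at most $B$ *holds*. During a hold, it hovers for any finite time at any point of its route. Airborne aircraft, including hovering ones, stay at distance at least one from each other.

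The main case is $B=0$, in which the takeoff time determines the trajectory, as in [1]. We write $b=B+1$. Parking is unlimited and batteries are not modeled. Additional constraints would leave our impossibility result valid.

### C. Demand and Performance Metric

We use the demand model of [1]. In each step, a request for $p$ arrives with probability $\lambda_p$, independently of everything else. It leaves its queue when its flight takes off on the route of $p$. A flight carries at most one request. The queues $Q_p(t)$ start empty, with all aircraft on the ground.

A policy is *safe* if its flights are always conflict-free. For given locations, it keeps the network *under-saturated* if $\limsup_{t\to\infty}\mathbb E[Q_p(t)]<\infty$ for every $p$.

Define the *load* of a demand $\lambda=(\lambda_p)$ by
$$\rho(\lambda)=\max\Big\{\nu(\lambda),\ \frac{\|\lambda\|_1}{L},\ \frac{\|\lambda\|_2}{\sqrt{B+1}}\Big\},\qquad \nu(\lambda)=\max_v\sum_{p:\,v\in\{o_p,d_p\}}\lambda_p .$$

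*Remark 1.* In both theorems, $\lambda$ is fixed first and the probability is over the locations. The theorems do not cover a demand selected after the locations are seen.

## III. Network-Wide Scheduling

### A. LaneSync Policy

The policy combines max-weight scheduling [11] with grouping by heading, an idea used in layered airspace designs [12].

Let $w\in\{1,\frac12,\frac14,\dots\}$ with $w\ge1/L$. For each $p$, put
$$j=\lfloor\theta_p/w\rfloor,\qquad \mathbf n_j=(-\sin jw,\ \cos jw),\qquad k=\lfloor \mathbf n_j\cdot X_{o_p}/(wL)\rfloor .$$
We say that $p$ belongs to the *lane* $(w,j,k)$. Along its route, $\mathbf n_j\cdot X$ increases by at most $\sqrt2\,wL$. The route therefore lies in the strip
$$kwL\le \mathbf n_j\cdot X<(k+3)wL. \tag{1}$$

A *service set* is formed as follows. Choose $w$, $j$, and a residue $r$ modulo $4$. From each lane $(w,j,k)$ with $k\equiv r$, take at most $b$ pairs, no two of which share a vertiport. By (1), routes taken from different lanes are at distance at least one.

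**Definition 1 (LaneSync Policy).** Each O-D pair has $L$ aircraft, initially at its origin. Fix an order on $\mathcal P$. Time is divided into cycles of $20L$ steps, each run as follows.

1. Choose a service set $S$ that maximizes $\sum_{p\in S}Q_p$ at the start of the cycle.
2. For each $p\in S$, launch its aircraft at times $1,9,\dots,8L-7$ within the cycle. Each carries a request that was waiting at the start of the cycle, if one remains.
3. Wherever the route of $p$ crosses that of an earlier pair in $S$, all aircraft of $p$ hold at distance $10\sqrt L$ before the crossing. The hold lasts $0$ or $4$ steps. It is chosen so that the difference between the two streams' crossing times is at distance at least $2$ from $8\mathbb Z$.
4. In the second half of the cycle, rebalance by flying the first half backward in time, without passengers.

When $B=0$, step 3 is never used, and step 1 only requires the longest queue in each lane at each of $O(\log L)$ widths. When $B\ge1$, step 1 requires a maximum-weight matching of size at most $b$ in each lane. In both cases, step 1 takes time polynomial in $n$ and $\log L$. The policy does not use $\lambda$.

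### B. LaneSync Throughput

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. If $\rho(\lambda)\le c_0\ell^{-3}$, then LaneSync, with $L|\mathcal P|$ aircraft, is well defined, is safe, and keeps the network under-saturated. This holds with probability at least $1-1/(nL)$ when $B=0$, and at least $1-1/(nL)-Cn^6/\sqrt L$ when $B\ge1$.*

*Proof.* See Appendix II. ∎

### C. Fundamental Limit on Throughput

Our main result is the converse.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $B\ge0$ and $\rho(\lambda)\ge C_0\ell^5$. With probability at least $1-1/(nL)$, no safe policy keeps the network under-saturated. This includes policies that have unlimited aircraft and know the locations, the demand, and all future requests.*

*Proof.* See Appendix III. ∎

For $B=0$, LaneSync never has two crossing routes active at once. The two theorems thus show that interleaving improves on it by at most a polylogarithmic factor.

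To see the idea of the proof, consider $m$ equally loaded routes and $B=0$. Replace each aircraft by a bar of length $L/\sqrt m$ perpendicular to its heading. If many more than $\sqrt m$ aircraft depart per step, the bars must overlap heavily. Their overlap is a quadratic form in the schedule. We show that, frequency by frequency, it is close to a form that counts true conflicts and therefore vanishes.

The argument draws on Hoffman's eigenvalue bound [13], Córdoba's $L^2$ argument for tubes [14], Hörmander's method for oscillatory integrals [15], and Rudelson's approach to sampling random rows [16].

Some dependence on $L$ in the threshold of Theorem 2 is necessary. The next statement is an airspace version of interference alignment by delays [5].

**Proposition 1.** *Let $B=0$, and let $\mathcal P$ consist of $m$ pairs with $2m$ distinct endpoints. Put $X_v=LY_v$. For almost every choice of the points $Y_v$ in $[-\frac12,\frac12]^2$ and all sufficiently large $L$, some safe policy keeps the network under-saturated at $\lambda_p=1/5$ for all $p$.*

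*Proof.* See Appendix IV. ∎

Rescaling does not change which routes cross. Hence Theorem 2 cannot be deduced from the crossing pattern alone.

## IV. Case Studies

The following consequences of Theorems 1 and 2 are analytical. Suppose that $m$ O-D pairs, of degree $\Delta$, have equal demand and that $B=0$. Up to powers of $\ell$, the largest total rate that can be served is
$$\min\{m/\Delta,\ L,\ \sqrt m\}.$$

*Example 1 (all-to-all service).* Here $m=n(n-1)$, and the total rate is about $\min\{n,L\}$. Crossings cost at most logarithmic factors.

*Example 2 (a few destinations per vertiport).* Suppose that each vertiport sends to $k$ others and receives from $k$ others, and that $L\ge n$. The total rate is about $\sqrt{nk}$. Thus only a fraction of about $\sqrt{k/n}$ of the vertiport capacity is usable.

*Example 3 (the value of holding).* Suppose that the $m$ pairs have distinct endpoints and that $L=m^{13}$. With $B$ holds, the total rate is about $\min\{m,\sqrt{m(B+1)}\}$. The same routes therefore carry about $\sqrt m$ flights per step without holding, and about $m$ with enough holding. Up to logarithms, a gain by a factor $F\le\sqrt m$ requires $F^2$ holds per flight.

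*Remark 2.* Suppose that there are $h$ flight levels and that each flight stays on one of them. The bound on crossing traffic (Proposition 2 below) applies to each level separately, so it grows by at most a factor $h$.

## V. Conclusion

For random direct-route networks with one flight level and one cruise speed, we determined the throughput for every location-independent demand, up to polylogarithmic factors. Crossings impose a Euclidean-norm constraint, and a simple max-weight policy meets it up to those factors.

The logarithmic factors are not optimized, so the results describe scaling and do not predict the capacity of a small network. Continuous speed choice and passenger transfers are not covered. It also remains open whether the bound for $B\ge1$ is attained when $L$ is small relative to $n$.

## References

[1] M. Pooladsanj, K. Savla, and P. A. Ioannou, "A traffic management framework for on-demand urban air mobility systems," arXiv:2309.07139, 2023.

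[2] M. Pooladsanj, K. Savla, and P. A. Ioannou, "Throughput maximizing takeoff scheduling for eVTOL vehicles in on-demand urban air mobility systems," arXiv:2503.17313, 2025.

[3] D. Bertsimas and S. Stock Patterson, "The air traffic flow management problem with enroute capacities," *Oper. Res.*, vol. 46, 1998.

[4] J. Ma, Y. Liu, and S. Yang, "Rate region of scheduling a wireless network with discrete propagation delays," *Proc. IEEE INFOCOM*, 2021.

[5] L. Grokop, D. Tse, and R. Yates, "Interference alignment for line-of-sight channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] M. Chitre, M. Motani, and S. Shahabudeen, "Throughput of networks with large propagation delays," *IEEE J. Ocean. Eng.*, vol. 37, 2012.

[7] C. Busch, M. Magdon-Ismail, M. Mavronicolas, and P. Spirakis, "Direct routing: Algorithms and complexity," *Algorithmica*, vol. 45, 2006.

[8] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

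[9] V. Sharma, M. Savchenko, E. Frazzoli, and P. Voulgaris, "Transfer time complexity of conflict-free vehicle routing with no communications," *Int. J. Robot. Res.*, vol. 26, 2007.

[10] V. Hemmati et al., "Conflict-free flight scheduling using strategic demand capacity balancing for urban air mobility operations," arXiv:2511.11854, 2025.

[11] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[12] E. Sunil, J. Ellerbroek, J. Hoekstra, and J. Maas, "Three-dimensional conflict count models for unstructured and layered airspace designs," *Transp. Res. C*, vol. 95, 2018.

[13] A. J. Hoffman, "On eigenvalues and colorings of graphs," in *Graph Theory and Its Applications*, 1970.

[14] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

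[15] L. Hörmander, "Oscillatory integrals and multipliers on $FL^p$," *Ark. Mat.*, vol. 11, 1973.

[16] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.

[17] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," *Inf. Inference*, vol. 1, 2012.

[18] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[19] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

## Appendix I. Moment Bounds

For a random scalar or matrix $Y$, let $[Y]_q=(\mathbb E\|Y\|^q)^{1/q}$, where $\|\cdot\|$ is the operator norm. In this appendix $q\ge20\ell$ is arbitrary. Afterward we take $q=20\ell$. We use four standard facts.

- By Markov's inequality, $\|Y\|\le e[Y]_q$ except with probability $(nL)^{-20}$.
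- For at most $(nL)^{20}$ variables, $[\max_i\|Y_i\|]_q\le e\max_i[Y_i]_q$.
- If changing the $i$-th of several independent variables changes a scalar $Y$ by at most $a_i$, then $\Pr(Y\le\mathbb EY-u)\le\exp(-2u^2/\sum_i a_i^2)$ [18].
- For independent positive semidefinite matrices $W_i$ of order $k\ge3$, with $q\ge2\ln k$, the matrix moment inequality [17, Theorem A.1] gives
$$\Big[\sum_iW_i\Big]_q\le2\Big\|\sum_i\mathbb EW_i\Big\|+Cq\,\big[\max_i\|W_i\|\big]_q. \tag{2}$$

Inequality (2) applies to all Hermitian positive semidefinite matrices of order at most $n^2$, including scalars. To see this, represent them as real matrices of twice the order, and pad with zeros if needed.

Routes that share a vertiport are dependent. The next lemma handles this dependence.

**Lemma 1.** *Let $H$ be a set of O-D pairs directed from a set $U$ of vertiports to a disjoint set $V$, and let the locations be independent. For $p\in H$, let $W_p$ be a bounded positive semidefinite matrix, of common order at most $n^2$, that depends only on the two endpoint locations of $p$. Let $Z_v$ be the sum of $W_p$ over the pairs at $v$. Then*
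$$\Big[\sum_pW_p\Big]_q\le4\Big\|\sum_p\mathbb EW_p\Big\|+Cq\max_v[Z_v]_q .$$

*Proof.* Given the locations in $U$, the matrices $Z_v$, $v\in V$, are independent. Apply (2) conditionally and then take the $q$-norm. This gives
$$\Big[\sum_pW_p\Big]_q\le2\Big[\sum_{u\in U}\mathbb E[Z_u\mid X_u]\Big]_q+Cq\max_{v\in V}[Z_v]_q .$$
The matrices $\mathbb E[Z_u\mid X_u]$ are independent. By Jensen's inequality, their $q$-norms are at most $[Z_u]_q$. A second application of (2) finishes the proof. ∎

**Lemma 2.** *Let $H$ be any set of $m$ O-D pairs of degree $\Delta$, with independent locations. Mark each pair according to a rule that depends only on its endpoint locations. Suppose that a pair is marked with probability at most $\pi_2$, and with conditional probability at most $\pi_1$ given either endpoint. Let $N$ be the number of marked pairs, and $N_v$ the number at $v$. Then*
$$[N_v]_q\le C(\Delta\pi_1+q),\qquad [N]_q\le C(m\pi_2+q\Delta\pi_1+q^2).$$

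*Proof.* Given $X_v$, the marks of the outgoing pairs at $v$ are independent, and so are those of the incoming pairs. Thus (2) gives the first bound.

For the second, split the vertiports uniformly at random into $U$ and $V$. Then $N$ is four times the average, over all splits, of the number of marked pairs from $U$ to $V$. Apply Lemma 1 to each split. ∎

## Appendix II. Proof of Theorem 1

### A. Safety

For $B=0$, distinct active routes are at distance at least one, and aircraft on one route are eight steps apart. Every outbound flight lands by time $10L-7$. The first half of the cycle is therefore conflict-free, and so is the full cycle.

For $B\ge1$, impose the following conditions on the lines through the routes. They are required for all pairs $p,p',p''$ that have no vertiports in common.

- The sine of the angle between the lines of $p$ and $p'$ is at least $1/\sqrt L$.
- The endpoints of $p$ are at distance at least $20\sqrt L$ from the line of $p'$.
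- The intersection of the lines of $p$ and $p'$ is at distance at least $20\sqrt L$ from the line of $p''$.

Each condition fails with probability at most $C/\sqrt L$. Indeed, given one endpoint, the heading of a route has bounded density. This handles the first condition. It also shows that the line passes within $u$ of a fixed point $Y$ with probability at most $C\,\mathbb E[u/|X_v-Y|]\le Cu/L$, which handles the other two. Hence all the conditions hold except with probability $Cn^6/\sqrt L$.

Assume that they hold, and consider the pairs chosen from one lane. Two aircraft on different routes can be within distance one only if both are within $\sqrt L$ of the intersection of their lines. That intersection must then lie on both routes.

On each route, the crossings are at least $20\sqrt L$ from each other and from the endpoints. So the holding points exist and are at least $10\sqrt L$ from every crossing on that route. The holds can be chosen pair by pair, and in order along each route. Each flight has at most $B$ of them.

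Near a crossing, both aircraft move uniformly, their headings differ by at most $1$, and their crossing times differ by at least $2$. Projection onto the bisector of the headings shows that their distance is at least $2\cos(1/2)>1$.

An aircraft hovers for at most four of any eight consecutive steps, so aircraft on the same route also remain separated. Finally, each flight lasts at most $2L$ steps and lands by time $10L-7$. The cycle is conflict-free.

### B. Covering the Demand by Service Sets

Assume that $\lambda\ne0$. For integers $0\le i\le2\log_2n$, put $\mu_i=2^{-i}\|\lambda\|_\infty$ and $H_i=\{p:\mu_i/2<\lambda_p\le\mu_i\}$. The remaining pairs have total demand at most $\|\lambda\|_\infty\le\rho(\lambda)$. We cover them by singletons, which are service sets.

Fix a nonempty class $H_i$, with $m$ pairs and degree $\Delta$. Let $w$ be the smallest power of two that is at least $\min\{1,\max\{1/L,\sqrt{b/m}\}\}$.

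A vertiport lies in a given strip (1) with probability at most $Cw$. Mark a pair when both its endpoints lie in that strip, and apply Lemma 2. Take a union bound over the classes, the $O(L^2)$ strips for each class, and the vertiports. Except with probability $1/(nL)$, the pairs of $H_i$ in every lane of width $w$ have number at most $M$ and degree at most $\Delta'$, where
$$M=C(mw^2+\ell\Delta w+\ell^2),\qquad \Delta'=C(\Delta w+\ell).$$

Greedy edge coloring splits these pairs into at most $2\Delta'$ matchings. Splitting further gives at most $2\Delta'+M/b$ matchings of size at most $b$. Matchings from different lanes with the same $(j,r)$ can be combined, and there are at most $C/w$ values of $(j,r)$. Hence the number of service sets needed to cover $H_i$ is at most
$$C\Big(\frac{mw}{b}+\ell\Delta+\frac{\ell^2}{w}\Big)\le C\ell^2\Big(\frac mL+\Delta+\sqrt{\frac mb}\Big).$$

Give each of these sets weight $\mu_i$. We have $\mu_im\le2\|\lambda\|_1$, $\mu_i\Delta\le2\nu(\lambda)$, and $\mu_i\sqrt m\le2\|\lambda\|_2$. Summing over the $O(\ell)$ classes gives weights $x_S\ge0$ with
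$$\lambda\le\sum_Sx_S\mathbf 1_S,\qquad \sum_Sx_S\le C\ell^3\rho(\lambda)\le\frac1{40}, \tag{3}$$
provided that $c_0$ is small enough.

### C. Under-Saturation

Let $Q$ and $Q'$ be the queue vectors at the starts of consecutive cycles, and let $S$ be the chosen set. Then $Q'=(Q-L\mathbf 1_S)^++A$, where $A$ is bounded and has mean $20L\lambda$.

By (3) and the choice of $S$, we have $Q\cdot\lambda\le Q\cdot\mathbf 1_S/40$. Also, $Q\cdot\mathbf 1_S\ge\|Q\|_\infty$. Therefore
$$\mathbb E\big[\|Q'\|_2^2\mid Q\big]-\|Q\|_2^2\le CL^2|\mathcal P|+2Q\cdot(20L\lambda-L\mathbf 1_S)\le CL^2|\mathcal P|-L\|Q\|_\infty .$$

By concavity of the square root, the drift of $\|Q\|_2$ is bounded above by a negative constant whenever $\|Q\|_2$ is large. Its increments are bounded. A process with these two properties has uniformly bounded expectations [19]. The queues change by a bounded amount within a cycle, so the network is under-saturated. ∎

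## Appendix III. Proof of Theorem 2

### A. Reduction to Crossing Traffic

The main step is the following bound.

**Proposition 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $H$ be a fixed set of $m\ge C_1\ell^2b$ O-D pairs of degree at most $\sqrt{m/b}$, and let $b\le L/16$. With probability at least $1-1/(nL)$, there is $H'\subseteq H$ with $|H'|\ge m/32$ such that, for every $t\ge L$, every conflict-free family has at most $C\ell^4\sqrt{mb}\;t$ flights on routes of $H'$ contained in $[0,t]$.*

We first deduce the theorem. By disc packing, at most $2L^2$ aircraft are airborne at once. Under-saturation therefore implies that the expected number of flights of $p$ completed by time $t$ is at least $\lambda_pt-O(1)$ as $t\to\infty$. This is impossible if $\nu(\lambda)>1$. So assume that $\nu(\lambda)\le1$.

Suppose next that $\|\lambda\|_1\ge20L\ell$. Counting airborne time shows that under-saturation requires
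$$Y:=\sum_p\lambda_p|X_{o_p}-X_{d_p}|\le2L^2 .$$
We have $\mathbb EY\ge L\|\lambda\|_1/3$. The squares of the changes caused by moving single vertiports sum to at most $4L^2\|\lambda\|_1$. Hence $Y\ge L\|\lambda\|_1/6>2L^2$, except with probability $e^{-\|\lambda\|_1/72}\le1/(nL)$.

In the remaining case, with $C_0$ large, we have $\|\lambda\|_2\ge C_0\ell^5\sqrt b$. Since $\|\lambda\|_2^2\le\|\lambda\|_1<20L\ell$, it follows that $b\le L/16$.

Sort the rates as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$. Summing the harmonic series gives $\|\lambda\|_2^2\le C\ell\max_m m\lambda_{(m)}^2$. So for some $m$, the number $\mu=\lambda_{(m)}$ satisfies
$$\mu\sqrt{m/b}\ge cC_0\ell^{9/2}. \tag{4}$$

Let $H$ consist of the first $m$ pairs. Its degree is at most $1/\mu\le\sqrt{m/b}$, and $\mu\le1$ gives $m\ge C_1\ell^2b$. On the event of Proposition 2, under-saturation implies $\mu m/32\le C\ell^4\sqrt{mb}$. This contradicts (4) when $C_0$ is large.

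The rest of this appendix proves Proposition 2.

### B. Coordinates

Let $H'$ contain the pairs of $H$ whose origin has abscissa at most $-L/4$ and whose destination has abscissa at least $L/4$. Then $\mathbb E|H'|=m/16$. By bounded differences, $|H'|\ge m/32$ except with probability $e^{-c\sqrt m}\le(nL)^{-2}$, if $C_1$ is large.

Condition on which vertiports lie in each of these two rectangles. Now $H'$ is fixed and bipartite. Its vertiports are independent and uniform in their rectangles.

Divide the region between the rectangles into $2b$ equal open vertical bands. Each flight on a route of $H'$ passes through at least half of the bands without holding. So, in any family, some band is passed without holding by at least half of these flights. It suffices to bound the number of such flights for every band.

Fix a band. Translate horizontally, and rescale length and time equally, so that the band is $|x|<2$. The safety distance and the step both become
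$$\delta=16b/L\le1,$$
and the city lies in $|y|\le8b$. Route $i\in H'$ has equation $y=a_i+s_ix$, with $|a_i|\le8b$ and $|s_i|\le2$. Put
$$z_i=(a_i,s_i),\qquad w=\sqrt{b/m}\in[1/n,1].$$

Given the abscissas of a route's endpoints, their ordinates are independent and uniform. A linear change of variables shows that $z_i$ has density at most $1/b$. Similarly, given either endpoint, $s_i$ has density at most $1$.

Partition the $(a,s)$-plane into squares of side $w$. Let $M$ be the largest number of points $z_i$ in one square. Only $O(m)$ squares can be occupied. Lemma 2, with $\pi_2=1/m$ and $\pi_1=w$, gives
$$[M]_{2q}\le C\ell^2. \tag{5}$$

### C. Comparing Conflicts with Overlaps

Define
$$\sigma(s)=\sqrt{1+s^2},\qquad g(s,s')=\frac{\sigma(s)-\sigma(s')}{s-s'}=\int_0^1\dot\sigma\big(s'+u(s-s')\big)\,du,$$
where the dot denotes a derivative. Put $\gamma_1=\dot\sigma(s)-g(s,s')$ and $\gamma_2=g(s,s')-\dot\sigma(s')$. These functions are smooth. Since $\ddot\sigma>0$, for $|s|,|s'|\le20$ we have
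$$\partial_sg\ge c,\qquad\partial_{s'}g\ge c,\qquad c|s-s'|\le|\gamma_1|,|\gamma_2|\le C|s-s'|. \tag{6}$$

The lines $z=(a,s)$ and $z'=(a',s')$ meet at abscissa $x^*=(a'-a)/(s-s')$. The difference between their flight times from $x=0$ to that point is
$$\Phi(z,z')=(\sigma(s)-\sigma(s'))\,x^*=(a'-a)\,g(s,s').$$

Fix a smooth function $\psi\ge0$, supported in $[-1,1]$, with $\int\psi=1$. Put $\psi_w(u)=\psi(u/w)/w$. Fix also a smooth nondecreasing function $\zeta$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Our Fourier convention is $\widehat F(\xi)=\int F(t)e^{\mathrm i\xi t}dt$.

The *conflict kernel* is
$$K_\xi(z,z')=\frac{\psi(x^*)\,\zeta(|s-s'|/w)}{|s-s'|}\,e^{\mathrm i\xi\Phi(z,z')},$$
taken to be zero when $s=s'$. To define the *overlap kernel* $\Gamma_\xi$, let
$$t_z(x,y)=\sigma(s)x+\dot\sigma(s)(y-a-sx),\qquad f_z(x,y)=\psi_w(y-a-sx)\,e^{\mathrm i\xi t_z(x,y)},$$
$$\Gamma_\xi(z,z')=\iint\psi(x)\,f_z\overline{f_{z'}}\,dx\,dy .$$
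Finally, define $R_\xi$ and $D_\xi$ by
$$R_\xi=K_\xi\cdot\big(1-\widehat\psi(\xi w\gamma_1)\widehat\psi(\xi w\gamma_2)\big),\qquad \Gamma_\xi=K_\xi-R_\xi+D_\xi . \tag{7}$$
All four kernels are Hermitian. We use the same symbols for their matrices at the points $z_i$.

**Lemma 3.** *For every $\xi$, $\|D_\xi\|\le CM\ell/w$.*

*Proof.* Suppose that $|s-s'|\ge2w$. Substituting $u=y-a-sx$ and $u'=y-a'-s'x$ gives
$$\Gamma_\xi(z,z')=\frac{e^{\mathrm i\xi\Phi}}{|s-s'|}\iint\psi\Big(x^*+\frac{u'-u}{s-s'}\Big)e^{\mathrm i\xi(\gamma_1u+\gamma_2u')}\psi_w(u)\psi_w(u')\,du\,du'.$$
Replacing the first factor of the integrand by $\psi(x^*)$ produces exactly $K_\xi-R_\xi$. Thus $|D_\xi|\le Cw/|s-s'|^2$.

If $|s-s'|<2w$, each kernel is at most $C/w$ in absolute value. In both cases, the kernels vanish unless $|a-a'|\le|s-s'|+2w$. Consequently
$$|D_\xi(z_i,z_j)|\le\frac{Cw}{(w+|z_i-z_j|)^2},$$
and the entry is zero if $|z_i-z_j|>8$. Summing over grid squares bounds every absolute row and column sum by $CMw^{-1}\ln(8/w)$. ∎

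### D. Bounding the Oscillatory Remainder

Absolute values are not enough to bound $R_\xi$. We first estimate it against a continuum of routes.

**Lemma 4.** *Let $z_j$ be finitely many points with $|s_j|\le2$ and at most $M$ in each grid square. For all $\xi$ and all complex numbers $\alpha_j$,*
$$\int_{|s|\le2}\Big|\sum_j\alpha_jR_\xi(z,z_j)\Big|^2dz\le CM\ell^2\sum_j|\alpha_j|^2 .$$

*Proof.* Since $R_0=0$, assume that $\xi\ne0$. For $0\le u\le4$,
$$\zeta(u/w)=\sum_\beta\big(\zeta(u/\beta)-\zeta(u/(2\beta))\big),$$
where $\beta=w,2w,4w,\dots$ and $\beta\le4$. This splits $R_\xi$ into $O(\ell)$ pieces $e^{\mathrm i\xi\Phi}A_\beta$. It suffices to prove the bound $CM\sum_j|\alpha_j|^2$ for each piece, with the integral extended to $\mathbb R^2$.

The amplitude $A_\beta(z,z')$ is smooth. It is supported where $\beta\le|s-s'|\le4\beta$ and $|a-a'|\le4\beta$. Put $\eta=|\xi|w\beta$ and $\kappa=\min\{1,\eta\}$.

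By (6), the identity $\widehat\psi(0)=1$, and the rapid decay of $\widehat\psi$ and its derivatives, the $k$-th $s$-derivative of $1-\widehat\psi(\xi w\gamma_1)\widehat\psi(\xi w\gamma_2)$ is at most $C\kappa\beta^{-k}$ on this support, for $0\le k\le3$. Hence
$$|\nabla_z^kA_\beta|\le C\kappa\beta^{-1-k},\qquad 0\le k\le3. \tag{8}$$

For two of the given points $z',z''$, let
$$\Psi(z)=\Phi(z,z')-\Phi(z,z'')=(a'-a'')g(s,s')+(a''-a)\big(g(s,s')-g(s,s'')\big).$$
On the common support of the two amplitudes, the derivatives of $\Psi$ of orders one to four are at most $C|z'-z''|$. By (6),
$$|\partial_a\Psi|\ge c|s'-s''|,\qquad|\partial_s\Psi|\ge c|a'-a''|-C|s'-s''|.$$
Thus $|\nabla\Psi|\ge c|z'-z''|$ there.

The common support has area $O(\beta^2)$. Integrate by parts three times with the operator $(\mathrm i\xi|\nabla\Psi|^2)^{-1}\nabla\Psi\cdot\nabla$, and combine the result with the direct bound from (8). This gives
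$$\Big|\int e^{\mathrm i\xi\Psi(z)}A_\beta(z,z')\overline{A_\beta(z,z'')}\,dz\Big|\le\frac{C\kappa^2}{(1+\eta|z'-z''|/w)^3}.$$
The sum of the right side over the points $z''$ is at most $CM\kappa^2(1+\eta^{-2})\le2CM$. This bounds the absolute row sums of the Gram matrix of the piece, and hence its norm. ∎

**Lemma 5.** *For every fixed $\xi$, $[R_\xi]_q\le C\ell^4/w$.*

*Proof.* If two routes share a vertiport, their lines coincide or meet outside the band. Their entry of $R_\xi$ is therefore zero.

Color each vertiport red or blue uniformly at random. Let $I$ and $J$ be the sets of pairs in $H'$ with two red and two blue endpoints, respectively. Then $R_\xi$ is $16$ times the average, over colorings, of its submatrix $R^{I,J}$ padded with zeros.

It therefore suffices to show that
$$\mathcal N(I,J):=\big[\|R^{I,J}\|^2\big]_q\le C\ell^8/w^2$$
for all fixed sets $I,J\subseteq H'$ with no common vertiport.

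Condition on the locations used by $J$. We have $\|R^{I,J}\|^2=\|\sum_{i\in I}r_ir_i^*\|$, where $r_i=(R_\xi(z_i,z_j))_{j\in J}$. Let $M_J\le M$ be the largest number of points of $J$ in a grid square. The density bound on $z_i$ and Lemma 4 give
$$\Big\|\sum_{i\in I}\mathbb E\,r_ir_i^*\Big\|\le\frac mb\,CM_J\ell^2=\frac{CM_J\ell^2}{w^2}.$$
Apply Lemma 1, take the $q$-norm over the conditioning, and use (5). Writing $I_v$ for the pairs of $I$ at $v$, we obtain
$$\mathcal N(I,J)\le C\ell^4/w^2+C\ell\max_v\mathcal N(I_v,J).$$
Since $R_\xi$ is Hermitian, $\mathcal N(I_v,J)=\mathcal N(J,I_v)$. Applying the same inequality again gives
$$\mathcal N(I,J)\le C\ell^5/w^2+C\ell^2\max_{u,v}\mathcal N(J_u,I_v). \tag{9}$$

The routes through one vertiport correspond to collinear points of the $(a,s)$-plane. So at most $CM(1+r/w)$ of them lie in any disc of radius $r$. Moreover, $|R_\xi(z_i,z_j)|\le C/(w+|z_i-z_j|)$, and the entry vanishes beyond distance $8$.

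Summing over dyadic distances bounds every absolute row and column sum of $R^{J_u,I_v}$ by $CM\ell/w$. By (5), $\mathcal N(J_u,I_v)\le C\ell^6/w^2$. Substitute this in (9). ∎

We now make the bound uniform in $\xi$. The entries of $R_\xi$ and their $\xi$-derivatives are at most $C/w$. Hence
$$\|R_\xi\|\le Cm/w,\qquad\|R_\xi-R_{\xi'}\|\le Cm|\xi-\xi'|/w. \tag{10}$$

Apply Markov's inequality to $M$, and to $R_\xi$ at the multiples of $1/m$ in $[-nL,nL]$. There are at most $3n^3L$ such multiples and at most $L$ bands. By (5), (10), and Lemmas 3 and 5, except with probability $(nL)^{-2}$, every band satisfies
$$\sup_{|\xi|\le nL}\|R_\xi\|+\sup_{\xi\in\mathbb R}\|D_\xi\|\le C\ell^4/w. \tag{11}$$
This event depends only on the locations, so it applies to all schedules at once.

### E. Counting Flights

Assume (11). Consider $N$ conflict-free flights on routes of $H'$ that pass the band without holding. Suppose that they lie in the rescaled time interval $[0,T]$, where $T=\delta t$. For route $i$, define
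$$F_i(u)=\sum_\tau\max\{0,\ 1-2|u-\tau|/\delta\},$$
where $\tau$ runs over the times at which its flights pass $x=0$.

Two of these flights that pass the same point with $|x|\le1$ do so at least $\delta$ apart in time. Otherwise, when one is at that point, the other is inside the band at distance less than $\delta$.

This has two consequences. First, the pulses in each $F_i$ do not overlap, so
$$\sum_i\int F_i=\frac{\delta N}2,\qquad\sum_i\|F_i\|_2^2\le\delta N,\qquad\sum_i\|\dot F_i\|_2^2=\frac{4N}\delta. \tag{12}$$

Second, if distinct routes $i$ and $j$ cross at $|x^*|\le1$, then
$$\int F_i(u-\sigma(s_i)x^*)\,F_j(u-\sigma(s_j)x^*)\,du=0 .$$
For all other $i,j$, the entry $K_\xi(z_i,z_j)$ is zero. Parseval's identity therefore gives
$$\int\sum_{i,j}K_\xi(z_i,z_j)\widehat F_i(\xi)\overline{\widehat F_j(\xi)}\,d\xi=0. \tag{13}$$

Define the density of the bars by
$$G(x,y,u)=\sum_i\psi_w(y-a_i-s_ix)\,F_i\big(u-t_{z_i}(x,y)\big).$$
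Its Fourier transform in $u$ is $\sum_i\widehat F_if_{z_i}$. By Parseval's identity, (7), and (13),
$$\iiint\psi(x)G^2=\frac1{2\pi}\int\sum_{i,j}(D_\xi-R_\xi)(z_i,z_j)\,\widehat F_i\overline{\widehat F_j}\,d\xi .$$

By (11) and (12), the contribution of $D_\xi$, together with that of $R_\xi$ for $|\xi|\le nL$, is at most $C\ell^4\delta N/w$. By (10) and (12), the remaining contribution is at most
$$C\,\frac mw\cdot\frac1{(nL)^2}\cdot\frac N\delta\le\frac{C\delta N}{w},$$
since $m\le n^2$ and $\delta L\ge1$. Thus
$$\iiint\psi(x)G^2\le C\ell^4\delta N/w. \tag{14}$$

On the other hand, $\iiint\psi(x)G=\delta N/2$. For $|x|\le1$, the function $G$ is supported in $|y|\le8b+1$ and $-5\le u\le T+5$. The Cauchy–Schwarz inequality and (14) give
$$(\delta N)^2\le Cb\,(T+10)\cdot\ell^4\delta N/w .$$
Finally, $b/w=\sqrt{mb}$, and $(T+10)/\delta\le2t$ for $t\ge L$. Hence $N\le C\ell^4\sqrt{mb}\;t$.

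The total failure probability is at most $2(nL)^{-2}\le1/(nL)$. This proves Proposition 2 and Theorem 2. ∎

## Appendix IV. Proof of Proposition 1

Rescale the city to side one, so that the safety distance and the step equal $1/L$. Let $e_p=(\cos\theta_p,\sin\theta_p)$, and write the line of $p$ as $Y\cdot(-\sin\theta_p,\cos\theta_p)=r_p$. Label a flight by $\tau$ if it passes each point $Y$ of its route at time $\tau+Y\cdot e_p$.

Extend two flights with labels $\tau,\tau'$ along the full lines of $p$ and $p'$. Their times at the intersection differ by $\tau-\tau'+\omega_{pp'}$, where
$$\omega_{pp'}=(r_p+r_{p'})\tan\frac{\theta_p-\theta_{p'}}2 .$$

Almost surely, the numbers $\omega_{pp'}$ with $p<p'$ are linearly independent over $\mathbb Q$. Indeed, consider an integer combination in which $\omega_{pp'}$ appears. It is linear in the offsets. The coefficient of $r_p$ is strictly monotone in $\theta_{p'}$ between its poles, so it is almost surely nonzero. The headings and offsets have a joint density, so the combination is almost surely nonzero. There are countably many combinations.

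Kronecker's theorem states that the positive multiples of a vector with rationally independent coordinates are dense modulo one. So there is $\alpha>0$ such that every $\alpha\omega_{pp'}$ is within $0.02$ of $1/2$ modulo one.

On every route, use the labels $\tau\in L^{-1}\mathbb Z$ for which $\alpha\tau\bmod1\in[0,0.45]$. Crossing times then differ by at least $0.03/\alpha$. By projection onto the bisector, aircraft on $p$ and $p'$ stay at distance at least
$$\frac{0.03}{\alpha}\Big|\cos\frac{\theta_p-\theta_{p'}}2\Big|,$$
which exceeds $1/L$ for large $L$. Flights on the same route are at least one step apart.

As $L\to\infty$, this schedule offers each route $0.45-o(1)$ departures per step. Alternate a sufficiently long portion of it with its time reversal, which returns the aircraft. The resulting periodic schedule uses a finite fleet and offers each pair more than $1/5$ departures per step on average. Each queue, observed once per period, has bounded increments and negative drift when it is large. By [19], the network is under-saturated. ∎
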